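\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand\R{\mathbb{R}}
\renewcommand\cal{\mathcal}
\newcommand\diag{\operatorname{diag}}
\newcommand\tr{\operatorname{tr}}
\newcommand\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Global existence results for control through operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A laser field being fixed, we ask which propagators of an $N$-level system can be produced by a real symmetric free Hamiltonian and a real symmetric dipole moment with zero diagonal. Existence was known near certain field-free propagators. We prove that every unitary matrix is reached for an open dense set of periodic fields, when the time interval consists of $n\ge N$ periods. For a residual set of square integrable fields, every unitary matrix with simple spectrum is reached. For sinusoids, and for analytic fields with a single maximum point, an open dense set of targets is reached if and only if the field is not symmetric about the middle of the time interval. A two-level example shows that this criterion fails for general smooth fields.
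\end{abstract}

\section{Introduction}

The operators of a quantum system can be recovered from its response to laser fields. Uniqueness theorems and algorithms are available when many fields are used or when the fields can be designed \cite{LB,MS,FT}. Laurent, Rabitz, Salomon and Turinici \cite{LRST} considered a single given field. They asked whether the map $\varphi$ that sends the free Hamiltonian and the zero-diagonal dipole moment to the final propagator is onto. Their main theorem gives local surjectivity near pairs with zero dipole moment, under non-resonance conditions. The targets obtained in this way are close to symmetric matrices.

Ndong, Salomon and Sugny \cite{NSS} approached other targets by numerical continuation, and observed singular Jacobians and multiple solutions. Katabarwa and Geller \cite{KG} produced any unitary matrix with three successive real Hamiltonians, which are not tied to a given field or to a constraint on the diagonal. To our knowledge, no global existence theorem has been proved for the problem of \cite{LRST}.

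In this paper, we give such theorems in every dimension $N\ge2$. The main one, Theorem~\ref{th:global}, states that $\varphi$ is onto for an open dense set of fields made of $n\ge N$ periods. Without periodicity, a residual set of fields reaches every target with simple spectrum, and reaches every target if the diagonal of the dipole moment is left free. Theorem~\ref{th:peak} deals with explicit fields, under assumptions on their maxima, and gives an open dense set of reachable targets. It covers the field $\sin t$ used in the tests of \cite{LRST}. These results give no bound on the size of the operators.

We borrow several ideas. Alternating two Hamiltonians, and repeating a sequence whose propagator is a root with simple spectrum, come from the non-holonomic control of Harel and Akulin \cite{HA,Brion}, where the unknown is the field. For explicit fields, we use the Landau--Zener formula \cite{Zener}, the independent crossing approximation (see, e.g., \cite{SN}), of which we prove the version we need, and the factorization of unitary matrices into two-level rotations \cite{Reck}.

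Section~\ref{sec:setting} states the problem, and Section~\ref{sec:local} characterizes the fields that allow a local inversion. Generic fields are treated in Section~\ref{sec:global} and explicit ones in Section~\ref{sec:explicit}. Section~\ref{sec:ex} contains examples and a counterexample.

We end with some notation. Set $M=N(N-1)/2$. We write $\cal U$, $\cal O$, $\cal S_\R$ and $\cal A$ for the sets of unitary, real orthogonal, real symmetric and real antisymmetric $N\times N$ matrices. The matrices of $\cal S_\R$ with zero diagonal form $\cal S_\R^0$. Vectors are identified with diagonal matrices when convenient, and $\Delta$ always denotes a diagonal unitary matrix. For $O\in\cal O$, we set $q(O)=\det\big((O_{ab}^2)_{a,b}\big)$. Thus $q(O)=0$ if and only if $OmO^\top\in\cal S_\R^0$ for some real diagonal $m\ne0$. A set is residual if it contains a countable intersection of open dense sets.

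\section{Setting of the problem}\label{sec:setting}

Given $\eps\in L^2(0,T;\R)$ and $H_0,\mu\in\cal S_\R$, let $\varphi_\eps(H_0,\mu)=U(T)$, where
$$i\dot U(t)=[H_0+\eps(t)\mu]U(t),\qquad U(0)=Id.$$
Another initial state would only multiply $U(T)$ on the right. The problem of \cite{LRST} is to solve, for a target $W\in\cal U$,
\begin{equation}\label{eq:pb}
\varphi_\eps(H_0,\mu)=W,\quad (H_0,\mu)\in\cal P:=\cal S_\R\times\cal S_\R^0 .
\end{equation}
The map $\varphi=\varphi_\eps$ is real analytic, and $\cal P$ and $\cal U$ both have dimension $N^2$. A point of $\cal P$ is \emph{regular} if the differential of $\varphi|_{\cal P}$ is invertible there.

Set $\check\eps(t)=\eps(T-t)$, and call $\eps$ \emph{even} if $\check\eps=\eps$. The Dyson series shows that, for $O\in\cal O$,
\begin{align}
\varphi_\eps(OH_0O^\top,O\mu O^\top)&=O\varphi_\eps(H_0,\mu)O^\top,\label{eq:conj}\\
\varphi_{\check\eps}(H_0,\mu)&=\varphi_\eps(H_0,\mu)^\top.\label{eq:rev}
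\end{align}
We also use two classical facts. A symmetric unitary matrix has the form $O\Delta O^\top$ with $O\in\cal O$. A traceless matrix of $\cal S_\R$ is orthogonally similar to a matrix of $\cal S_\R^0$.

\section{Local controllability result}\label{sec:local}

We first put the local theorem of \cite{LRST} in a necessary and sufficient form, starting from the same computation. Let $\hat\eps(\omega)=\int_0^T\eps(t)e^{i\omega(t-T/2)}dt$.

\begin{theorem}\label{th:local}
Let $H_0=O\diag(\lambda_a)O^\top$ with $O\in\cal O$, and $\omega_{ab}=\lambda_a-\lambda_b$. The point $(H_0,0)$ is regular if and only if $q(O)\neq0$ and
$$\sin(\omega_{ab}T/2)\ne0,\quad \Im\hat\eps(\omega_{ab})\ne0\qquad(a\ne b).$$
If $\eps$ is not even, the regular points form an open dense subset of $\cal P$. If $\eps$ is even, no point is regular and $\varphi(\cal P)$ is the set of symmetric unitary matrices.
\end{theorem}

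\begin{proof}
Let $h_{ab}$ and $m_{ab}$ be the entries of $O^\top\delta H_0O$ and $O^\top\delta\mu\,O$. By Duhamel's formula, the differential is, up to invertible factors, the Hermitian matrix with entries
$$h_{ab}\int_0^Te^{i\omega_{ab}(t-T/2)}dt+m_{ab}\,\hat\eps(\omega_{ab}).$$
The integral is real, and equals $2\sin(\omega_{ab}T/2)/\omega_{ab}$ if $\omega_{ab}\ne0$. Assume the three conditions and suppose that this matrix vanishes. The imaginary parts show that $m$ is diagonal. Then $q(O)\ne0$ gives $m=0$, and $h=0$ follows.

Conversely, if $\Im\hat\eps(\omega_{ab})=0$, the entry $(a,b)$ is always real. If the sine vanishes and $\omega_{ab}\ne0$, then $h_{ab}$ has no effect. If $q(O)=0$, some nonzero $\delta\mu\in\cal S_\R^0$ has a diagonal $m$, and is cancelled by $\delta H_0=-\hat\eps(0)\delta\mu/T$.

If $\eps$ is not even, the analytic function $\Im\hat\eps$ is not zero. A suitable diagonal $H_0$ then gives a regular point, and the Jacobian of $\varphi$ is a nonzero analytic function. If $\eps$ is even, all values of $\varphi$ are symmetric by \eqref{eq:rev}, and each symmetric unitary matrix is reached with $\mu=0$.
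\end{proof}

\begin{remark}
The conditions on the sine and on $q(O)$ are not listed in \cite[Theorem 2]{LRST}. The inversion formula given there divides by this sine, and its $\delta\mu$ has zero diagonal in the eigenbasis of $H_0$.
\end{remark}

\section{Global controllability for generic fields}\label{sec:global}

We now come to the main result.

\begin{theorem}\label{th:global}
Let $N\ge2$ and $T>0$.
\begin{enumerate}
\item For each integer $n\ge N$, one has $\varphi_\eps(\cal P)=\cal U$ for all $\eps$ in an open dense subset of the space of $T/n$-periodic fields of $L^2(0,T;\R)$.
\item For $\eps$ in a residual subset of $L^2(0,T;\R)$, Problem~\eqref{eq:pb} has infinitely many regular solutions for every $W$ with simple spectrum.
\item For $\eps$ in a residual subset of $L^2(0,T;\R)$, one has $\varphi_\eps(\cal S_\R\times\cal S_\R)=\cal U$.
\end{enumerate}
\end{theorem}

The proof uses step fields and large operators. The conjugations \eqref{eq:conj} that respect the zero diagonal will provide $M-N+1$ directions in $\cal U$. The eigenvalues of the Hamiltonians on the steps will provide the other $M+2N-1$.

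\subsection{Two rank computations}

For $W\in\cal U$ and $\mu\in\cal S_\R^0$, define
\begin{align*}
\cal Z_W&=\{Y\in\cal A:\ [Y,W]=0\},\\
\cal A_\mu&=\{Y\in\cal A:\ \diag[Y,\mu]=0\}.
\end{align*}
For diagonal $D$, one has $\tr(D[Y,\mu])=\tr(Y[\mu,D])$. This gives the following property.

\smallskip\noindent
(S) \emph{If every diagonal matrix commuting with $\mu$ is scalar, then $Y\mapsto\diag[Y,\mu]$ maps $\cal A$ onto the traceless real diagonal matrices, and $\dim\cal A_\mu=M-N+1$.}
\smallskip

The assumption of (S) holds for almost every $\mu$.

\begin{lemma}\label{lem:stab}
If $W$ has simple spectrum, then $\cal Z_W\cap\cal A_\mu=\{0\}$ for almost every $\mu\in\cal S_\R^0$.
\end{lemma}

\begin{proof}
Fix a partition of $\{1,\dots,N\}$ into $c<N$ classes of sizes $n_i$. Consider those $Y\in\cal Z_W$ whose graph $\{ab:Y_{ab}\ne0\}$ has these classes as connected components. For such a $Y$, the map
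$$\mu\mapsto\diag[Y,\mu]=\Big(2\sum_bY_{ab}\mu_{ab}\Big)_a$$
is a weighted incidence matrix of the graph, so its rank is $N-c$. The elements of $\cal Z_W$ commute, because $W$ has simple spectrum. The matrices $Y$ under consideration therefore span a space of dimension at most $\sum_i\lfloor n_i/2\rfloor\le N-c$. Hence the pairs $(\R Y,\mu)$ with $Y\in\cal A_\mu$ form a manifold of dimension at most
$$(N-c-1)+M-(N-c)=M-1.$$
Its projection on $\cal S_\R^0$ is negligible, and there are finitely many partitions.
\end{proof}

Suppose that $H_0+s\mu$ has simple spectrum. For $A,B\in\cal S_\R$, let $y_s(A,B)$ be the orthogonal projection of $A+sB$ on the matrices that commute with $H_0+s\mu$.

\begin{lemma}\label{lem:rank}
Let $s_0,\dots,s_N$ be distinct real numbers. For almost every $(H_0,\mu)\in\cal P$, the linear map $(y_{s_0},\dots,y_{s_N})$ has rank at least $M+2N$ on $\cal S_\R\times\cal S_\R$.
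\end{lemma}

\begin{proof}
The map $y_s$ gives the first variations of the eigenvalues of $H_0+s\mu$. The polynomial $\chi(E,s)=\det(E-H_0-s\mu)$ has degree at most $N$ in $s$. So the kernel of our map is contained in the kernel of the differential of $(H_0,\mu)\mapsto\chi$, and it suffices to bound the rank of this differential.

Take $\mu=m$ and $H_0=h+\eta G$, where $m,h$ are diagonal and $G\in\cal S_\R^0$ has all off-diagonal entries equal to $1$. Set $L_a=E-h_a-sm_a$, and choose the lines $L_a=0$ in general position. As $\eta\to0$, the polynomials $-\partial_{(H_0)_{aa}}\chi$, $-\partial_{\mu_{aa}}\chi$ and $-(2\eta)^{-1}\partial_{(H_0)_{ab}}\chi$, $a<b$, tend to
$$\prod_{c\ne a}L_c,\qquad s\prod_{c\ne a}L_c,\qquad\prod_{c\ne a,b}L_c .$$
These $M+2N$ limits are independent: evaluate a linear relation at the points $L_a=L_b=0$, and then on the lines $L_a=0$. The bound thus holds for small $\eta\neq0$. The rank is unchanged by orthogonal conjugation and by adding a scalar to $\mu$. The bound therefore holds at one point of $\cal P$, hence almost everywhere.
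\end{proof}

\subsection{Reaching a compact set of targets}

\begin{proposition}\label{prop}
Let $R>0$, and let $\cal K\subset\cal U$ be a compact set of matrices with simple spectrum. The fields for which \eqref{eq:pb} has a regular solution with $\|\mu\|>R$ for every $W\in\cal K$ form an open dense subset of $L^2(0,T;\R)$.
\end{proposition}

\begin{proof}
The map $\varphi_\eps$ depends continuously on $\eps$ in $C^1_{loc}$. Openness follows from the inverse function theorem and the compactness of $\cal K$.

For density, it suffices to approximate a step field with at least $N+1$ steps and distinct values $s_0,s_1,\dots$ Cut each step into $J=(N^2-1)^2$ equal pieces. Number all the pieces $j=1,\dots,\nu$ in time order. Let $\ell_j$ be the length of piece $j$, and write $y^j=y_s$ if $s$ is the value of the field on it.

\emph{Step 1: a base point.} Fix $W\in\cal K$. Almost every $(H_0,\mu)\in\cal P$ satisfies the conclusions of (S) and of Lemmas~\ref{lem:stab} and~\ref{lem:rank}, together with the following two conditions:
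\begin{itemize}
\item for each $k$, the eigenvalues of $H_0+s_k\mu$ are rationally independent;
\item $\mu$ has no zero off-diagonal entry in the eigenbasis of $H_0+s_0\mu$.
\end{itemize}
Fix such a pair. Let $\cal T_k$ be the torus of unitary matrices commuting with $H_0+s_k\mu$. By the last condition, the Lie algebra generated by those of $\cal T_0$ and $\cal T_1$ contains all the root planes of $\cal T_0$, so it is the Lie algebra of $\cal U$. Every unitary matrix is therefore a finite product of elements of $\cal T_0\cup\cal T_1$ \cite{JS}.

By (S) and the implicit function theorem, there is a smooth map $O(Y,B)\in\cal O$, defined for small $Y\in\cal A_\mu$ and small traceless $B\in\cal S_\R$, such that
\begin{equation}\label{eq:O}
O(Y,B)(\mu+B)O(Y,B)^\top\in\cal S_\R^0
\end{equation}
and $O(Y,0)=Id+Y+o(Y)$.

\emph{Step 2: a model map.} Let $Q_0,\dots,Q_\nu\in\cal U$ satisfy $Q_\nu\cdots Q_0=W$. For $Y,B$ as above and $A\in\cal S_\R$, set
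$$F(Y,A,B)=O\,Q_\nu e^{-i\ell_\nu y^\nu}Q_{\nu-1}\cdots e^{-i\ell_1y^1}Q_0\,O^\top,$$
where $O=O(Y,0)$ and $y^j=y^j(A,B)$. Then $F(0)=W$ and
\begin{equation}\label{eq:dF}
W^{-1}dF(0)=(W^{-1}YW-Y)-i\sum_j\ell_j\,C_j^*y^jC_j .
\end{equation}
Here the matrices $C_j=Q_{j-1}\cdots Q_0$ can be chosen freely in $\cal U$. We claim that $dF(0)$ is onto for some choice.

Scalar matrices $A$ give the scalar direction, so we restrict to traceless $A$ and $B$. Let $\cal H$ be the space of traceless Hermitian matrices. The first term of \eqref{eq:dF} fills a subspace $i\cal H_1$ of $i\cal H$, of dimension $M-N+1$. Thus $\dim\cal H/\cal H_1=M+2N-2$. By Lemma~\ref{lem:rank}, the family $(y_{s_k})_k$ has at least this rank on traceless pairs. Consequently $\sum_k\Gamma_k\circ y_{s_k}$ maps onto $\cal H/\cal H_1$ for some family $\Gamma_k\in\operatorname{End}(\cal H)$, and hence for a dense set of such families.

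The maps $X\mapsto C^*XC$, $C\in\cal U$, form a connected submanifold of $\operatorname{End}(\cal H)$. This representation is absolutely irreducible, so they span $\operatorname{End}(\cal H)$ by Burnside's theorem. Their Haar mean is zero, so they also span it affinely. The tangent spaces of the submanifold thus span $\operatorname{End}(\cal H)$, which has dimension $J$. It follows that the sums of $J$ such maps fill a set with nonempty interior. In \eqref{eq:dF}, the $J$ pieces of step $k$ contribute $\Gamma_k\circ y_{s_k}$, where $\Gamma_k$ is a fixed positive multiple of such a sum. This proves the claim.

Fix such matrices $Q_j$ and a small closed ball around $0$. There is a neighborhood $\cal N_W$ of $W$ such that every map that is close enough to $F$ in $C^1$ on this ball takes each value of $\cal N_W$ at a point where it is a submersion.

\emph{Step 3: the field.} Cover $\cal K$ by finitely many sets $\cal N_W$. This involves finitely many pairs $(H_0,\mu)$ and finitely many matrices $Q_j$. Choose $L$ such that each $Q_j$ is an alternating product of $L$ elements of the corresponding tori $\cal T_0$, $\cal T_1$.

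Before, between and after the pieces, insert clusters of $L$ short steps with values alternately $s_0$ and $s_1$. The clusters have total length at most $\eta$, and each $\ell_j$ is changed by at most $\eta$ so that the total time remains $T$. We choose the lengths so that, for each of our pairs, all the numbers $\ell E$ are rationally independent. Here $\ell$ is the length of a piece or short step with value $s$, and $E$ is an eigenvalue of $H_0+s\mu$. By Step 1, this only excludes countably many linear hyperplanes of lengths. The new field $\eps_\eta$ tends to the original one in $L^2$ as $\eta\to0$.

\emph{Step 4: large operators.} Consider one of the pairs. For large $\lambda$, let
$$F_{\eta,\lambda}(Y,A,B)=O\,\varphi_{\eps_\eta}(\lambda H_0+A,\lambda\mu+B)\,O^\top,$$
where now $O=O(Y,B/\lambda)$. By \eqref{eq:conj} and \eqref{eq:O}, this is $\varphi_{\eps_\eta}$ composed with a smooth map into $\cal P\cap\{\|\mu\|>R\}$. On an interval of length $\ell$ where the field equals $s$, averaging in the interaction picture gives the propagator
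$$e^{-i\lambda\ell(H_0+s\mu)}\,e^{-i\ell y_s(A,B)}+o(1),\qquad\lambda\to\infty .$$
The error is uniform on the ball. It also tends to zero in $C^1$, since the second derivatives in $(A,B)$ are bounded independently of $\lambda$.

By Kronecker's theorem, there is a sequence $\lambda\to\infty$ along which the first factor tends to $Id$ on every piece, and to the factors of the matrices $Q_j$ on the short steps. Then $F_{\eta,\lambda}$ converges in $C^1$ to a map at $C^1$ distance $O(\eta)$ from $F$. Choose $\eta$ small enough for all the pairs, and then $\lambda$ large. By Step 2, each element of $\cal K$ is the value of some $F_{\eta,\lambda}$ at a point of submersion. The corresponding point of $\cal P$ is a regular solution.
\end{proof}

\subsection{Proof of Theorem~\ref{th:global}}

1) Write the eigenvalues of $W\in\cal U$ as $e^{i\theta_a}$, with
$$\theta_1\le\dots\le\theta_N\le\theta_1+2\pi-2\pi/N.$$
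This is possible by cutting the circle in the largest gap. The matrix with the same eigenvectors and with eigenvalues $e^{i(\theta_a+2\pi a)/n}$ is an $n$-th root of $W$. Since $n\ge N$, its eigenvalues are at mutual angular distance at least $2\pi/(nN)$. This separation condition defines a compact set $\cal K$, independent of $W$. We apply Proposition~\ref{prop} on $[0,T/n]$ and repeat the field $n$ times.

2) The matrices with simple spectrum form a countable union of compact sets. We apply Proposition~\ref{prop} to each of them and to each integer $R\geq1$.

3) If the diagonal of $\mu$ is free, the proof of Proposition~\ref{prop} applies to compact subsets of the open set $\{W:\dim\cal Z_W\le N-1\}$. Indeed, we replace $\cal A_\mu$ by any subspace of $\cal A$ of dimension $M-N+1$ that meets $\cal Z_W$ trivially, we take $O(Y,B)=e^Y$, and we replace regular points by points of submersion. A residual set of fields thus reaches all these targets, in all dimensions at once. Dimension one is trivial.

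Given any $W$, split $\R^N$ orthogonally into minimal subspaces whose complexifications are invariant under $W$. On such a subspace, of dimension $k$, a nonzero real matrix commuting with $W$ has trivial kernel. The real commutant therefore has dimension at most $k$. It contains $Id$, so its antisymmetric elements span at most $k-1$ dimensions. Each block of $W$ is thus reached, and we take the direct sum of the solutions.\hfill$\blacksquare$

\begin{remark}
The open dense set in 1) contains trigonometric polynomials. By 2), for a residual set of fields, almost no propagator determines the operators uniquely.
\end{remark}

\section{Global controllability for explicit fields}\label{sec:explicit}

Theorem~\ref{th:global} does not tell whether a given field is suitable. The next result has assumptions that can be checked.

\begin{theorem}\label{th:peak}
Let $\eps\in C^2([0,T])$ attain its maximum exactly at $\tau_1<\dots<\tau_n$, with $n\ge1$. Assume that:
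\begin{enumerate}
\item if $n\ge2$, the $\tau_j$ are equally spaced interior points and $\eps(\tau_j+u)=\eps(\tau_1+u)$ for small $|u|$;
\item $\dot\eps(\tau_1+u)\sim cu^k$ as $u\to0$, for some $c\ne0$ and some integer $k\ge0$;
\item $\eps-\check\eps$ does not vanish identically on any neighborhood of $\tau_1$.
\end{enumerate}
Then \eqref{eq:pb} has a regular solution for an open dense set of targets, and infinitely many for a residual set of targets.
\end{theorem}

Minima can be used instead, by changing the sign of $\mu$. The proof makes all the energy levels cross just below the maximum of the field. It requires three lemmas.

\subsection{Separated level crossings}

For $a<b$ and $0<r\le1$, let $R_{ab}(r,\theta)$ be the identity matrix with the block of indices $a,b$ replaced by
$$\begin{pmatrix}r&\sqrt{1-r^2}\,e^{i\theta}\\-\sqrt{1-r^2}\,e^{-i\theta}&r\end{pmatrix}.$$
Transposition, or conjugation by a matrix $\Delta$, only changes $\theta$.

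Let $L_\kappa$ be the propagator on $[-\kappa,\kappa]$ of the $2\times2$ Hamiltonian with zero diagonal and upper entry $ge^{i\sigma x^2/2}$, where $g>0$ and $\sigma\ne0$. The Landau--Zener formula \cite{Zener} states that $|(L_\kappa)_{11}|\to e^{-\pi g^2/|\sigma|}$ as $\kappa\to\infty$.

\begin{lemma}\label{lem:LZ}
Let $e(t)$ be real, diagonal and $C^2$ on $[\alpha,\beta]$, and set $e_{ab}=e_a-e_b$. Assume that $e(t)$ has distinct entries except at interior times $t_1<\dots<t_k$. Assume that at $t_j$ exactly one pair $a<b$ has $e_{ab}=0$, and that $\sigma_j:=\dot e_{ab}(t_j)\ne0$. Let $d$ be real and diagonal, and let $G\in\cal S_\R^0$ have positive off-diagonal entries. Set $\gamma_j=G_{ab}^2/\sigma_j$ and
$$p_a=\sum_{b\ne a}G_{ab}^2\ \mathrm{p.v.}\!\int_\alpha^\beta\frac{dt}{e_{ab}} .$$
As $\lambda\to\infty$, the propagator of $\lambda e(t)+\sqrt\lambda\,G+d$ equals
$$e^{-i(\lambda\int_\alpha^\beta e+(\beta-\alpha)d+p)}\,R_k\cdots R_1+o(1),$$
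locally uniformly in $G$. Here $R_j=R_{ab}(e^{-\pi|\gamma_j|},\theta_j)$ and
\begin{equation}\label{eq:phase}
\theta_j=\lambda\int_\alpha^{t_j}e_{ab}-\gamma_j\log\lambda+\xi_j(G),
\end{equation}
where $\xi_j$ is continuous modulo $2\pi$ and independent of $\lambda$.
\end{lemma}

\begin{proof}
Fix a large $\kappa$. Let $\rho(t)$ be the distance to the crossing times, with $\rho=1$ if there are none, and let $\Omega=\{\rho\ge\kappa/\sqrt\lambda\}$. All gaps satisfy $|e_{ab}|\ge c\rho$ for some $c>0$.

\emph{Away from the crossings.} On $\Omega$, substitute $\psi=e^Y\tilde\psi$, where $Y\in\cal A$ has entries $-G_{ab}/(\sqrt\lambda\,e_{ab})=O(1/\kappa)$. Since $[\lambda e,Y]=-\sqrt\lambda\,G$, the Hamiltonian becomes
$$\lambda e+d+Q+O(\sqrt\lambda\,|Y|^2+|\dot Y|+|d||Y|),$$
with $Q=\frac12\sqrt\lambda\,[G,Y]=O(1/\rho)$. The remainder is $O(\lambda^{-1/2}\rho^{-2})$, so its integral is $O(1/\kappa)$. A second substitution $e^Z$, with $Z_{ab}=-Q_{ab}/(\lambda e_{ab})=O(\kappa^{-2})$, removes the off-diagonal part of $Q$. Its remainder is $O(\lambda^{-1}\rho^{-3})$, with integral $O(\kappa^{-2})$. On each component of $\Omega$, the propagator is therefore
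$$e^{-i\int(\lambda e+d+\diag Q)}+O(1/\kappa),\quad Q_{aa}=\sum_{b\ne a}\frac{G_{ab}^2}{e_{ab}}.$$

\emph{The two-level limit.} Apply this estimate on $|x|\ge\kappa$, with $\lambda=1$, $d=0$ and $e=(\sigma x/2,-\sigma x/2)$. Set $\gamma=g^2/\sigma$ and $D_\kappa=\diag(\kappa^{i\gamma},\kappa^{-i\gamma})$. We find that $D_\kappa L_\kappa D_\kappa^{-1}$ converges in $SU(2)$, locally uniformly in $g$. The symmetry $x\mapsto-x$ shows that conjugation by $\diag(1,-1)$ inverts $L_\kappa$, so the diagonal of $L_\kappa$ is real. By the Landau--Zener formula and continuity from $g=0$, the limit is $R_{12}(e^{-\pi|\gamma|},\theta(g))$, with $\theta$ continuous.

\emph{Near a crossing.} Set $x=\sqrt\lambda\,(t-t_j)\in[-\kappa,\kappa]$ and remove the diagonal phases $\lambda\int_{t_j}^te$. The entry $(a,b)$ of the Hamiltonian tends uniformly to $G_{ab}e^{i\sigma_jx^2/2}$. The diagonal is $d/\sqrt\lambda$. The entries of the other pairs oscillate at frequencies of order $\sqrt\lambda$, and their primitives tend uniformly to zero. So the propagator tends to $L_\kappa$ on the block $(a,b)$ and to the identity elsewhere.

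\emph{Assembly.} Let $P(t)$ be the integral of $d+\diag Q$ over $[\alpha,t]\cap\Omega$, and let $\Theta_j=\exp i(\lambda\int_\alpha^{t_j}e+P(t_j))$. Up to $O(1/\kappa)+o(1)$, the whole propagator is $\exp(-i\lambda\int_\alpha^\beta e-iP(\beta))$ times the ordered product of the matrices $\Theta_jL_\kappa\Theta_j^{-1}$. Near $t_j$, the functions $Q_{aa}$ and $-Q_{bb}$ equal $\gamma_j/(t-t_j)$ up to bounded terms. Hence $P(\beta)\to(\beta-\alpha)d+p$, and
$$P_a(t_j)-P_b(t_j)-2\gamma_j\log(\kappa/\sqrt\lambda)$$
tends to a continuous function of $G$ that does not depend on $\kappa$. We conclude by letting $\lambda\to\infty$ and then $\kappa\to\infty$.
\end{proof}

\subsection{Two factorizations}

For $r\in(0,1]^M$ and $\theta\in\R^M$, let
$$K(r,\theta)=R_{N-1,N}\cdots R_{23}\,R_{1N}\cdots R_{13}R_{12},$$
with the pairs in lexicographic order from right to left. Thus $K=(1\oplus K')A$, where $A=R_{1N}\cdots R_{12}$ and $K'$ has the same form in size $N-1$. The first row of $A$ can be any unit vector $x$ with $x_1>0$, and then
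\begin{equation}\label{eq:r}
r_{1b}=\frac{|(x_1,\dots,x_{b-1})|}{|(x_1,\dots,x_b)|}\ge x_1 .
\end{equation}
By induction, the matrices $\Delta K(r,\theta)$ are dense in $\cal U$, as in \cite{Reck}.

We need a variant in which the diagonal factor is imposed. Call a continuous map $f:(0,1]^M\to\R^N$ \emph{triangular} if $\sum_af_a$ is constant and $f_a$ depends only on the $r_{bc}$, $b<c$, with $b\le a$.

\begin{lemma}\label{lem:rows}
For each $\delta>0$ there is $r_0\in(0,1)$ with the following property. For every triangular $f$ and every $X\in\cal U$ with $\det X=e^{i\sum f_a}$, there are $r\in[r_0,1]^M$ and $\theta,\theta'$ such that
$$\|K(r,\theta')^\top e^{if(r)}K(r,\theta)-X\|<\delta .$$
If $X$ is symmetric, one can take $\theta'=\theta$.
\end{lemma}

\begin{proof}
We argue by induction on $N$, the case $N=1$ being trivial. Call $X$ \emph{good} if there is a closed curve of unit vectors $x,y$ and unimodular numbers $z$ such that
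$$Xx=zy,\qquad x_1=y_1>0,\qquad|x_b|=|y_b|\ \text{ for all }b,$$
and $z$ has nonzero winding number. In the symmetric case we also require $y=\bar x$. This property is invariant under multiplication of $X$ by a unimodular scalar. Let us show that it is dense.

In the general case, write $X=\left(\begin{smallmatrix}\alpha&u^\top\\v&B\end{smallmatrix}\right)$. Assume that no eigenvector of $X$ has first entry zero, which is a dense condition. Then $|\alpha|<1$ and $B$ has spectral radius less than $1$. For $|w|=1$, the matrix $X$ sends $(1,(w-B)^{-1}v)$ to $(z,w(w-B)^{-1}v)$, where $z=\alpha+u^\top(w-B)^{-1}v$. Unitarity gives $|z|=1$. So $z$ is a nonconstant Blaschke product in $1/w$, and normalizing these vectors gives the curve.

In the symmetric case, assume that $|X_{11}|<1$, which is again dense, and write $X=V^\top V$ with $V\in\cal U$. The real and imaginary parts of the first column of $V$ span a plane. Let $o$ run over its unit circle, and set $u=V^*o$. Then $Xu=\bar u$, and $u_1$ winds once around $0$. We take $x=u\,\bar u_1/|u_1|$ and $z=(\bar u_1/|u_1|)^2$.

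In each case, choose a finite $\delta/2$-net of good matrices among the matrices of determinant one. On the corresponding curves, $x_1$ has a positive lower bound. Up to an error $\delta/2$, and without changing $\det X$, we may assume that $X$ is a scalar multiple of an element of the net.

Along its curve, define the $r_{1b}$ by \eqref{eq:r}. Then $f_1$ is a continuous real function on the curve. So $ze^{-if_1}$ has nonzero winding number and equals $1$ somewhere. At such a point, let $A$ and $A'$ have first rows $\bar x$ and $y$. They have the same $r_{1b}$, and
$$X=A'^\top(e^{if_1}\oplus X')A$$
with $X'$ unitary. In the symmetric case, $A'=A$ and $X'$ is symmetric. With the $r_{1b}$ frozen, $(f_2,\dots,f_N)$ is triangular. The induction hypothesis, with $\delta/2$, applies to $X'$.
\end{proof}

It is classical that a unitary matrix is a product of two symmetric unitary matrices. The next lemma makes this compatible with the zero diagonal. Let $\cal O_0$ be the set of $O\in\cal O$ such that $OmO^\top\in\cal S_\R^0$ for some real diagonal $m$ with distinct entries.

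\begin{lemma}\label{lem:fact}
Every $W\in\cal U$ can be written $O\Delta O^\top S$, with $O$ in the closure of $\cal O_0$ and $S$ symmetric unitary.
\end{lemma}

\begin{proof}
For $N=2$, take any $O\in\cal O_0$. The off-diagonal entries of $O^\top WO$ have equal moduli, so $\Delta^{-1}O^\top WO$ is symmetric for some $\Delta$.

Let $N\ge3$, and let $(v_j)$ be an orthonormal eigenbasis of $W$. For any unimodular $\zeta_j$, both $\Sigma=\sum_j\zeta_jv_jv_j^\top$ and $\Sigma^{-1}W$ are symmetric and unitary. It remains to diagonalize some $\Sigma$ by an element of $\overline{\cal O_0}$.

\emph{A double eigenvalue.} The matrices $Y_j=\Im(v_jv_j^*)\in\cal A$ have rank at most $2$ and sum zero. Choose real unit vectors $o_1\in\ker Y_1$ and $o_2$ orthogonal to $o_1,Y_2o_1,\dots,Y_{N-1}o_1$. Then $o_2^\top Y_jo_1=0$ for all $j$. This means that $v_j^\top o_1$ and $v_j^\top o_2$ lie on one real line through $0$. We can thus choose $\zeta_j$ with $\zeta_jv_j^\top o_k=v_j^*o_k$ for $k=1,2$, which gives $\Sigma o_k=o_k$.

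Complete $o_1,o_2$ to a real orthonormal eigenbasis of $\Sigma$, and rotate these two vectors through a right angle. We obtain an arc in $\cal O$ of eigenbases of $\Sigma$. The function $q$ is analytic and does not vanish at permutation matrices, so the closures of $\{q>0\}$ and $\{q<0\}$ cover $\cal O$. The quarter turn exchanges these two closed sets. The arc therefore contains a point $O_*$ of their intersection. We show that $O_*\in\overline{\cal O_0}$.

\emph{An exceptional set.} Let $\cal B$ be the set of $O\in\cal O$ such that either a row of $O$ has two zeros, or $O^\top\Pi O$ commutes with $\Pi'$ for some coordinate projections with $2\le\operatorname{rank}\Pi\le N-2$ and $\Pi'\ne0,Id$. The first condition has codimension $2$. For the second, let $n_{ij}$ be the dimensions of the four joint eigenspaces. Counting dimensions in the Grassmannian gives the codimension $n_{11}n_{22}+n_{12}n_{21}$. It is at least $2$, because the row sums of $(n_{ij})$ are at least $2$ and its column sums are positive.

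So $\cal B$ does not disconnect small balls. Since $q$ takes both signs in every ball around $O_*$, there are matrices $O\notin\cal B$ arbitrarily close to $O_*$ with $q(O)=0$.

\emph{Splitting the eigenvalues.} For such an $O$, take a diagonal $m\ne0$ with $\mu=OmO^\top\in\cal S_\R^0$. As $\tr m=0$, it has entries of both signs. Suppose that a coordinate projection $\Pi\ne0,Id$ commutes with $\mu$. If $\Pi$ or $Id-\Pi$ has rank one, a row of $\mu$ vanishes, and the same row of $O$ has two zeros. Otherwise, $O^\top\Pi O$ commutes with the projection on the positive entries of $m$. Both cases contradict $O\notin\cal B$.

Hence (S) applies to $\mu$. By the implicit function theorem, for every traceless diagonal $m'$ near $m$ there is $O'$ near $O$ with $O'm'O'^\top\in\cal S_\R^0$. Taking $m'$ with distinct entries gives $O\in\overline{\cal O_0}$, and so $O_*\in\overline{\cal O_0}$.
\end{proof}

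\subsection{Proof of Theorem~\ref{th:peak}}

Let $\cal L$ be the set of limits of $\varphi$ along sequences of $\cal P$ with $\|\mu\|\to\infty$. It is closed. It is invariant under unimodular scalars, since a scalar can be added to $H_0$. It suffices to prove that $\cal L=\cal U$. Indeed, regular points are dense by Theorem~\ref{th:local}. For every $R$, the image of the regular points with $\|\mu\|>R$ is then open and dense.

\emph{The operators.} Fix $O\in\cal O_0$ and a corresponding $m$, ordered so that $m_1>\dots>m_N$. We take
$$\mu=\lambda\,OmO^\top,\qquad H_0=O(\lambda h+\sqrt\lambda\,G+d)O^\top,$$
with $h$ diagonal, and we compute in the basis $O$. Lemma~\ref{lem:LZ} will be applied with $e=h+\eps m$.

The levels $a<b$ cross when $\eps$ equals $s_{ab}=-(h_a-h_b)/(m_a-m_b)$. For $h_1\gg h_2\gg\dots\gg h_N>0$, these values increase strictly in lexicographic order. Replacing $h$ by $th-sm$, with $t>0$, changes them into $s+ts_{ab}$. They can thus be placed in any interval, and we place them just below $\max\eps$.

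Fix a small $\eta>0$, and call the intervals $[\tau_j-\eta,\tau_j+\eta]\cap[0,T]$ the \emph{caps}. By assumption 2), each $s_{ab}$ is crossed once, transversally, on each side of each cap, and nowhere else. By assumption 1), all the caps have the same propagator $C$. A rising side contributes a factor $K(r,\theta)$ and a falling side a factor $K(r',\theta')^\top$. If $v_-(s)$ and $v_+(s)$ are the values of $|\dot\eps|$ at level $s$ on these two sides, then
\begin{equation}\label{eq:G}
G_{ab}^2=\frac{m_a-m_b}{\pi}\,v_-(s_{ab})\,|\log r_{ab}|
\end{equation}
and $\log r'_{ab}=(v_-/v_+)(s_{ab})\log r_{ab}$. We regard $r\in(0,1)^M$ as the parameter. The vectors $p$ of Lemma~\ref{lem:LZ} are triangular functions of $r$, with sum zero.

\emph{The phases.} Fix $h$, $r$ and $d$. By Dirichlet's theorem, there is a sequence $\lambda\to\infty$ along which $e^{-i\lambda\int e}\to Id$ on each side of each cap and on each interval outside the caps. We may assume that the phases \eqref{eq:phase} converge modulo $2\pi$. Now replace $G_{ab}^2$ by $G_{ab}^2+u_{ab}/\log\lambda$, with $u_{ab}\in\R$. In the limit, the only effect is to shift the phase of each crossing $t_j$ of the pair $(a,b)$ by $-u_{ab}/\sigma_j$. Hence $\theta$ can be prescribed. If all the ratios $(v_-/v_+)(s_{ab})$ are irrational, the pair $(\theta,\theta')$ can be prescribed to any accuracy.

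\emph{Case 1: the maximum is at an endpoint.} Then $n=1$, and by \eqref{eq:rev} we may assume that $\tau_1=T$. The limits are $e^{-i(Td+p)}K(r,\theta)$, with $r,d,\theta$ arbitrary. They are dense in $\cal U$.

In the other cases, the integer $k$ of assumption 2) is odd. It follows that $v_\pm\to0$ and $v_-/v_+\to1$ as $s\to\max\eps$. Let the $s_{ab}$ tend to $\max\eps$. Uniformly for $r\in[r_0,1)^M$, we get $r'-r\to0$ and, by \eqref{eq:G}, $G\to0$. The limit propagator on an interval of length $\ell$ outside the caps then tends to $e^{-i\ell d}$. Since $r_0$ does not depend on $f$ in Lemma~\ref{lem:rows}, that lemma can be used along this limit. Values $r_{ab}=1$ are obtained by continuity.

\emph{Case 2: $\eps(\tau_1+u)\ne\eps(\tau_1-u)$ for arbitrarily small $u$.} The $C^1$ function $v_-/v_+$ is then not constant near $\max\eps$. So it is strictly monotone on some intervals arbitrarily close to $\max\eps$. We place the $s_{ab}$ in such an interval, and translate them so that all the ratios are irrational. Take $d=0$. Moving the diagonal factor to the middle, we obtain for $C$ the limits
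$$K(r',\theta')^\top e^{-ip}K(r,\theta),$$
with $r,\theta,\theta'$ arbitrary. By Lemma~\ref{lem:rows}, they approach any $X\in SU(N)$. Thus $OX^nO^\top\in\cal L$ for all such $X$, and $\cal L=\cal U$.

\emph{Case 3: $\eps(\tau_1+u)=\eps(\tau_1-u)$ for $|u|\le\eta$.} Assumptions 1) and 3) now force $\tau_1+\tau_n\ne T$. By \eqref{eq:rev}, $C=V^\top V$, where $V$ is the propagator on the rising side. Lemma~\ref{lem:LZ}, applied to $V$, gives for $C$ the limits
$$e^{-i\eta d}K(r,\theta)^\top e^{-2ip}K(r,\theta)e^{-i\eta d}.$$
By Lemma~\ref{lem:rows}, the product of the three middle factors approaches any symmetric $X\in SU(N)$. Let $\ell$ be the spacing of the $\tau_j$, with $\ell=0$ if $n=1$. Using scalars, we find that $O^\top\cal LO$ contains
$$e^{-i(T-\tau_n)d}X(e^{-i\ell d}X)^{n-1}e^{-i\tau_1d}$$
for every $d$ and every symmetric unitary $X$. This matrix equals $e^{-i(T-\tau_1-\tau_n)d}S$, where
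$$S=e^{-i(\tau_1-\frac\ell2)d}\big(e^{-i\frac\ell2d}Xe^{-i\frac\ell2d}\big)^ne^{-i(\tau_1-\frac\ell2)d}.$$
For fixed $d$, $S$ is an arbitrary symmetric unitary matrix. So $\cal L$ contains $O\Delta O^\top S'$ for all $\Delta$, all symmetric unitary $S'$ and all $O\in\cal O_0$. Lemma~\ref{lem:fact} gives $\cal L=\cal U$.\hfill$\blacksquare$

\section{Examples}\label{sec:ex}

\subsection{Sinusoids and analytic pulses}

\begin{corollary}
Let $\eps$ be a sinusoid $\sin(\omega t+\theta)$, or a real analytic function on $[0,T]$ that attains its maximum or its minimum at a single time. Then $\varphi(\cal P)$ contains an open dense subset of $\cal U$ if and only if $\eps$ is not even.
\end{corollary}

\begin{proof}
Theorem~\ref{th:local} settles the even case. Otherwise, assumptions 2) and 3) of Theorem~\ref{th:peak} follow from analyticity. Assumption 1) holds for $\eps$ or $-\eps$, except for a sinusoid that joins a crest and a trough in $2k+1\ge3$ half-periods.

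In that case, $U(T)=a(a^\top a)^k$ by \eqref{eq:rev}, where $a$ is the propagator over the first half-period. By Theorem~\ref{th:peak}, $a$ ranges over a dense set. Every unitary matrix has the form $O_1\Delta O_2$ with $O_1,O_2\in\cal O$ (see, e.g., \cite{KG}), and $a\mapsto a(a^\top a)^k$ sends it to $O_1\Delta^{2k+1}O_2$. This map is thus onto, and $\varphi(\cal P)$ is dense. We conclude by the density of regular points.
\end{proof}

\begin{remark}
The tests of \cite{LRST} use $\sin t$ and $\cos3t$ on $[0,20\pi]$. The first field reaches an open dense set of targets. The second is even, so in continuous time it reaches only symmetric ones.
\end{remark}

\subsection{A smooth field with a non-dense image}

Asymmetry of the field is enough for a local inversion, but not for a global one. The following example is in the spirit of the non-surjective word maps on compact groups of \cite{Thom}.

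\begin{theorem}
Let $N=2$. There is a field in $C_c^\infty(0,T)$, not even, for which $\varphi(\cal S_\R\times\cal S_\R)$ misses a neighborhood of $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
\end{theorem}

\begin{proof}
Take $f\in C_c^\infty(0,T/8)$ different from its reversal $\check f$. Concatenate $\check f,f,\check f,\check f,\check f,f,f,f$. The second and seventh pieces show that this field is not even. If $a$ is the propagator of $f$, then $U(T)=XY$, where $X=a^3(a^3)^\top$ and $Y=aa^\top$. By compactness, it suffices to show that $XY\ne J$ for all $a\in U(2)$. After removing a phase, we must exclude $XY=\pm J$ for $a\in SU(2)$.

Suppose that this equality holds. Transposing it shows that $X$ and $Y$ anticommute, so both are traceless. Write $a=\alpha\,Id+\beta J+iB$, with $B\in\cal S_\R$ traceless, $B^2=b^2Id$ and $\alpha^2+\beta^2+b^2=1$. Since $a^3=(4\alpha^2-1)a-2\alpha\,Id$, we have
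$$\tfrac12\tr Y=1-2b^2,\qquad\tfrac12\tr X=1-2(4\alpha^2-1)^2b^2 .$$
Hence $b^2=1/2$ and $\alpha^2\in\{0,1/2\}$. If $\alpha=0$, then $a^3=-a$ and $X=Y$. If $\alpha^2=1/2$, then $\beta=0$, so $a$ is symmetric and $X=Y^3$. In both cases $X$ and $Y$ commute, a contradiction.
\end{proof}

\begin{remark}
Two questions are not settled here. We do not know whether a generic non-periodic field reaches all the targets with multiple eigenvalues when $\mu$ has zero diagonal. Nor do we know whether the fields of Theorem~\ref{th:peak} reach every target.
\end{remark}

\end{document}
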